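# Spin-glass order and replica symmetry breaking in finite-range Ising models on subgraphs of $\mathbb Z^d$

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field theory is known to describe Ising spin glasses with a Kac potential when the interaction range tends to infinity. We show that its ordered phase can survive at finite range, on specially constructed subgraphs of $\mathbb Z^d$. Here $d$ is a large absolute constant, and the models are not translation invariant. First, given any accuracy and any compact range of positive temperatures and Gaussian random fields, we construct a finite-range model with independent centered Gaussian pair couplings. Along an exhaustion of the infinite system, its free energy and its first two overlap moments (the second only, in zero field) agree with those of the Sherrington–Kirkpatrick model to that accuracy. This gives finite-range models whose overlap does not concentrate, even in a field. Second, we construct subgraphs of the nearest-neighbor lattice on which the Edwards–Anderson model with i.i.d. Gaussian couplings has spin-glass long-range order on an interval of positive temperatures. On one connected subgraph, the Gibbs state is not unique at almost every sufficiently low temperature.

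## I. Introduction

The low-temperature phase of the Sherrington–Kirkpatrick (SK) model is well understood [1]. In zero field it has long-range order in the overlap. Beyond the de Almeida–Thouless (AT) line the overlap keeps fluctuating even in a field, which is the basic signature of replica symmetry breaking (RSB). Whether short-range systems share these properties is an old controversy. The droplet theory [2] accepts the first in high enough dimension and denies the second.

Can any finite-dimensional Ising spin glass with finite-range interactions have these properties? The known comparisons with mean-field theory take a limit that removes one of the two constraints. For Kac potentials, the free energy and the local overlap were studied as the range tends to infinity [3,4]. Mori [5] conjectured that the free energy equals that of the SK model in the non-additive limit. Okuyama and Ohzeki [6], whose paper is our starting point, proved this on the Nishimori line and, for symmetric couplings, when the Fourier modes of the potential are non-negative. Balanced multi-species models without that condition were later solved in zero field [7]. The limit of infinite dimension is treated in Refs. [8,9]. An ordered phase with summable variances has recently been established for the power-law and Dyson models [10], whose range is infinite. Older results concern trees [11] and diamond lattices of unbounded degree [12]. We know of no earlier proof of spin-glass order at positive temperature for a finite-range Ising model in $\mathbb Z^d$ with independent centered Gaussian pair couplings of bounded variance.

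In this paper we give such models. Theorem 7 constructs finite-range models whose global overlap has nearly the same first two moments as the Parisi measure, uniformly in the volume. They have spin-glass order in zero field and a fluctuating overlap in a Gaussian random field. Theorem 9 proves spin-glass order for the usual nearest-neighbor Edwards–Anderson (EA) model on suitable subgraphs of $\mathbb Z^d$. In both theorems $d$ is large and the graph is built for the purpose. The EA model on the full lattice is not covered.

The construction is hierarchical, in the spirit of Dyson [13]. We place copies of a block on a torus and join neighboring copies by a few weak bonds. The free energy of this system is close to that of independent blocks with a mean-field coupling, with a polynomially small relative error. This forces all blocks to have the same overlap across a torus of polynomial side. That torus has room for many more well-separated bonds at the next scale. The resulting graph has polynomial growth, so it embeds in $\mathbb Z^d$ by a theorem of Krauthgamer and Lee [14].

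One analytic idea is borrowed. Conditionally on a Gibbs sample the disorder is log-concave, and gauge symmetry removes the conditioning. This idea was developed in Refs. [8,15] and the works cited there. Lemma 2 applies it, and Lemma 3 adapts the argument of Marinari, Mourrat and Parisi [8] to arbitrary blocks. We prove both in full.

Section II defines the graphs and embeds them in $\mathbb Z^d$. Section III carries out the coarse graining. Sections IV and V contain the two theorems, and Sec. VI concludes.

## II. Model

Throughout, $D=1500$. The letters $C,c$ denote positive absolute constants.

### A. Gaussian systems and blocks

A *Gaussian system* consists of finitely many Ising spins with Gibbs weight $e^{H(\sigma)}$, where

$$
H(\sigma)=\sum_e a_eg_e\sigma_e,\qquad \sigma_e=\prod_{i\in e}\sigma_i .
$$

The $g_e$ are independent standard Gaussians, and the amplitudes $a_e$ include the inverse temperature. We write $F=\mathbb E\log Z$. Gaussian integration by parts gives

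$$
\frac{\partial F}{\partial (a_e^2)}=\frac12\left(1-\mathbb E\langle\sigma_e\rangle^2\right),\qquad
\left|\frac{\partial\,\mathbb E\langle O\rangle}{\partial (a_e^2)}\right|\le C \tag{1}
$$

for every function $O$ of two replicas with $|O|\le1$. These formulas remain true if an independent random term is added to $H$.

A *block* is a Gaussian system with a nonempty set $P$ of spins, called *ports*. Its overlap is $q=|P|^{-1}\sum_{i\in P}\sigma_i\sigma_i'$. Add to $H$ the mean-field term

$$
\frac{\sqrt t}{|P|}\sum_{i,j\in P}g_{ij}\sigma_i\sigma_j, \tag{2}
$$

whose covariance is $tq^2$. Denote the resulting values of $F$ and $\mathbb E\langle q^2\rangle$ by $\varphi(t)$ and $\Lambda(t)$. Then $\varphi'=(1-\Lambda)/2$. The term (2) is only a tool and is absent from the final models.

### B. Wirings

Let $P$ be a finite set with a reflexive symmetric relation, called being *close*. Take copies $P^x$ indexed by $x\in(\mathbb Z/\ell\mathbb Z)^D$, and put $M=\ell^D$. To each $x$ we attach $2D$ *links*. These are $D$ *loops* $(x,x)$ and $D$ *cross links* $(x,x+\mathbf e)$, one for each coordinate vector $\mathbf e$.

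A *wiring* assigns $m$ *connectors* to each link $(x,y)$. Each connector has one endpoint in $P^x$ and one in $P^y$. A wiring is *admissible* if, in each copy, no two of the $4Dm$ endpoints are close. For a uniformly random admissible wiring, the endpoints in different copies are independent.

Let $P^+\subset\bigcup_xP^x$ consist of the points that are not close to any endpoint in their own copy. We shall always have

$$
\text{every point of }P\text{ is close to at most }m^{-3}|P|\text{ points}. \tag{3}
$$

For large $m$, admissible wirings then exist, and

$$
|P^+|\ge(1-4Dm^{-2})\,M|P|. \tag{4}
$$

### C. The skeleton

Fix a large integer $r_0$, and put $r_k=r_0^{2^k}$ and $m_k=r_k^{480}$. We define graphs $\Gamma_k$ with subsets $P_k$. Each vertex of $\Gamma_k$ has a *coordinate* in $(\mathbb Z/r_{k+1}\mathbb Z)^D$. Two vertices are *close* if their coordinates are within $\ell^\infty$-distance $r_k$.

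The graph $\Gamma_0$ is the nearest-neighbor torus of side $r_1$. Each vertex is its own coordinate, and $P_0=\Gamma_0$.

To form $\Gamma_{k+1}$, take copies of $\Gamma_k$ indexed by the torus of side $\ell=r_{k+2}$. Choose an admissible wiring of $P_k$ with $m=m_k=\ell^{120}$, and add its connectors as edges of *level* $k$. The coordinate of a vertex is the index of its copy, and $P_{k+1}=P_k^+$.

The fraction of $\Gamma_k$ close to a given vertex is at most $(3/r_k)^D$. Since $D>3\cdot480$, induction with (4) shows that (3) holds at every level and that

$$
|P_k|\ge(1-C/m_0)\,|\Gamma_k|. \tag{5}
$$

A *nesting* identifies each $\Gamma_k$ with one of its copies in $\Gamma_{k+1}$. The union is an infinite connected graph $\Gamma$.

Let $\mathbb Z^d_\infty$ be $\mathbb Z^d$ with edges between points at $\ell^\infty$-distance one. The theorem of Krauthgamer and Lee [14] states the following. If every ball of integer radius $R\ge2$ in a graph has at most $R^\rho$ vertices, then the graph is a subgraph of $\mathbb Z^d_\infty$ with $d=O(\rho\log\rho)$. The statement for finite graphs implies the one for connected infinite graphs by a diagonal argument.

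**Lemma 1.** *There are absolute constants $d_0$, $d_1$ and $J$ with the following property, for all large $r_0$, all admissible wirings and all nestings. Let $\Gamma'$ be $\Gamma$ or any subdivision of $\Gamma$. Then $\Gamma'$ is a subgraph of $\mathbb Z^{d_0}_\infty$. Replacing every edge of $\Gamma'$ by a path of $J$ edges gives a subgraph of the nearest-neighbor lattice $\mathbb Z^{d_1}$.*

*Proof.* An edge of $\Gamma_k$ changes the coordinate by at most one. Hence vertices that are not close are at graph distance greater than $r_k$.

Consider two endpoints of levels $i$ and $j$, with $k\le i\le j$, lying in one copy of $\Gamma_k$. They are not close in the copy of $\Gamma_i$ that contains them. This follows from admissibility if $i=j$, and from the definition of $P_{i+1}$ otherwise. Their distance in $\Gamma_k$ therefore exceeds $r_k$. In particular, all degrees in $\Gamma$ are at most $2D+1$.

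It follows that all paths of length $R\le r_k/2$ from a given vertex use, in total, at most one connector of level $\ge k$. So the ball of radius $R$ lies in two copies of $\Gamma_k$. Take the smallest $k$ with $R\le r_k/2$. If $k=0$, the ball has at most $2(2R+1)^D$ vertices. If $k\ge1$, then $r_k<4R^2$, and the ball has at most

$$
2|\Gamma_k|=2(r_1\cdots r_{k+1})^D\le2r_k^{4D}\le R^{17D}
$$

vertices. A ball of radius $R$ in a subdivision meets at most $CR^{17D}$ original edges, each in at most $2R+1$ vertices. The first assertion now follows from Ref. [14].

For the second, write each embedded edge as $(x,x+s)$ and give it the color $(s,\,x\bmod 3)$. Add one new coordinate for each color, and send $x$ to $(2x,0)$. Route the edge by $1+d_0-|s|_1$ steps along its color coordinate, then by a shortest lattice path from $2x$ to $2x+2s$, and then back along the color coordinate. Each route has length $J=2d_0+2$. Routes of different colors have disjoint interiors. Routes of the same color are disjoint, because their starting points are at $\ell^\infty$-distance at least $6$. ∎

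## III. Coarse graining for weakly coupled blocks

### A. Results

**Lemma 2.** *For every Gaussian system, $0\preceq\nabla_a^2F\preceq I$. Moreover, the overlap $q$ on any nonempty set of spins satisfies*

$$
\mathbb E\langle q^2\rangle-(\mathbb E\langle q\rangle)^2\le2\,\mathbb E\left[\langle q^2\rangle-\langle q\rangle^2\right]. \tag{6}
$$

Now take copies of a block, with independent disorder, on a torus of side $\ell\ge3$. Let $q_x$ be the overlap on $P^x$. For each link $(x,y)$ add an independent term $|P|^{-1}\sum_{i\in P^x,j\in P^y}g_{ij}\sigma_i\sigma_j$. Multiply it by $\sqrt u$ on loops and by $\sqrt v$ on cross links. Denote the resulting $\mathbb E\log Z$ by $F(u,v)$. The following free energy equivalence is uniform in the block and in $\ell$.

**Lemma 3.** *If $s=D(u+v)\ge1$, then $\left|M^{-1}F(u,v)-\varphi(s)\right|\le Cs^{4/5}$.*

Next we join the copies by a wiring instead. A connector from $i$ to $j$ is realized by a path of one or more Gaussian bonds, with new interior spins that carry no field. Summing out these spins leaves a term $W\sigma_i\sigma_j$, where $W$ is symmetric. All connectors of the wiring are realized in the same way, with independent disorder. We assume

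$$
m^{-3/4}\le\varepsilon:=\mathbb EW^2\le m^{-1/4},\qquad \mathbb EW^4\le m^{-1/20}\varepsilon. \tag{7}
$$

The result is a block with ports $P^+$. We denote its function $\Lambda$ by $\Lambda^+$.

**Lemma 4.** *Let $\ell$ be large and $m=\ell^{120}$. Assume (3) and (7), and let $0\le t\le M$. With probability at least $1-C\exp(-m^{1/16})$, a uniform admissible wiring satisfies*

$$
\left|\Lambda^+(t)-\Lambda(2Dm\varepsilon)\right|\le C/\ell .
$$

To iterate this step, start from a Gaussian system $S_0$ with one-spin and two-spin terms. Suppose that it has the same number of *skeleton spins* at each vertex of $\Gamma_0$, and possibly other spins. Build $S_{k+1}$ from $S_k$ in parallel with Sec. II C. The ports of $S_k$ are its skeleton spins at the vertices of $P_k$, and two ports are close when their vertices are. Let $\Lambda_k$ be the function $\Lambda$ of $S_k$. Let $\varepsilon_k$ be the value of $\mathbb EW^2$ at level $k$, and put $s_k=2Dm_k\varepsilon_k$.

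The amplitudes may depend on a parameter $\omega$ in an interval or rectangle $\Omega$. We say that the family has *size exponent* $A$ if the following quantities are at most $r_k^A$ for every $k$: the diameter of $\Omega$, the number of terms in $S_k$, their amplitudes, and the Lipschitz constants in $\omega$ of these amplitudes and of $\varepsilon_k$.

**Lemma 5.** *Suppose that the family has size exponent $A$ and that (7) holds at every level, with $m=m_k$, for all $\omega\in\Omega$. If $r_0$ is large in terms of $A$, there are wirings, independent of $\omega$, such that*

$$
|\Lambda_k(0)-\Lambda_0(s_0)|\le C/r_0\qquad\text{for all }k\ge1,\ \omega\in\Omega .
$$

**Lemma 6.** *Fix the wirings, and let $q$ be the overlap on the skeleton spins of $S_k$. Choose the nesting at random, with each copy uniform and independent. If*

$$
\inf_k\mathbb E\left[\langle q^2\rangle-\langle q\rangle^2\right]>0,
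$$

*then for almost every nesting the infinite system almost surely has more than one Gibbs state.*

We use two standard tools. The first is the Brascamp–Lieb inequality [16]. For a probability density proportional to $e^{-U}$ with $\nabla^2U\succ0$,

$$
\operatorname{Var}Y\le\mathbb E\sup_{\xi\ne0}\frac{(\xi\cdot\nabla Y)^2}{\xi\cdot\nabla^2U\,\xi}. \tag{8}
$$

The second follows by comparing difference quotients. If $f$ is convex and differentiable, $\chi''\le s$, and $|f-\chi|\le\delta$ at the points $a$ and $a\pm\tau$, then

$$
|f'(a)-\chi'(a)|\le2\delta/\tau+s\tau/2. \tag{9}
$$

### B. Proof of Lemma 2

Sample $g$, and then sample $\sigma$ from the Gibbs measure. Put $\hat g_e=g_e\sigma_e$. Since $Z$ is gauge invariant, $\hat g$ has density proportional to $e^{-U}$, where

$$
U(\hat g)=\tfrac12|\hat g|^2-a\cdot\hat g+\log Z(\hat g).
$$

The function $\log Z$ is convex, so $\nabla^2U\succeq I$. By (8),

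$$
0\le\xi\cdot\nabla_a^2F\,\xi=\mathbb E\operatorname{Var}(\xi\cdot\hat g\mid g)\le\operatorname{Var}(\xi\cdot\hat g)\le|\xi|^2 .
$$

For (6), let $O$ be the average spin on the given set. Then $Y:=\mathbb E[q\mid g,\sigma]=\langle O\rangle_{\hat g}$. The derivative $\xi\cdot\nabla Y$ is the Gibbs covariance of $O$ and $\sum_e\xi_ea_e\sigma_e$. The Gibbs variance of the latter is at most $\xi\cdot\nabla^2U\,\xi$. By Cauchy–Schwarz and (8),

$$
\operatorname{Var}Y\le\mathbb E\left[\langle O^2\rangle_{\hat g}-\langle O\rangle_{\hat g}^2\right]=\mathbb E\operatorname{Var}(q\mid g,\sigma).
$$

Therefore $\operatorname{Var}q\le2\,\mathbb E\operatorname{Var}(q\mid g,\sigma)\le2\,\mathbb E\operatorname{Var}(q\mid g)$. ∎

### C. Proof of Lemma 3

**An auxiliary field.** Let $n=|P|$. Fix an integer $\nu\ge2$, and put $L=\nu^2$, $\zeta_j=j/L$ and $\kappa=L/n$. Let $z_1,\dots,z_{L-1}$ be independent $N(0,\kappa I)$ vectors indexed by the ports of all copies. Put $y_j=z_1+\dots+z_j$ and $y_0=0$. Define

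$$
\Phi_{L-1}(g,y)=\log\sum_\sigma e^{H(\sigma)+y\cdot\sigma},\qquad
\Phi_{j-1}(g,y)=\frac1{\zeta_j}\log\mathbb E_{z_j}e^{\zeta_j\Phi_j(g,y+z_j)} .
$$

By Hölder's inequality, each $\Phi_j$ is convex in $(g,y)$. By Jensen's inequality, $\tilde F=\mathbb E\Phi_0(g,0)$ satisfies

$$
F\le\tilde F\le F+ML^2/2. \tag{10}
$$

Tilt the law of each $z_j$ by $e^{\zeta_j(\Phi_j-\Phi_{j-1})}$, and then sample $\sigma$ in the field $y_{L-1}$. Relative to the Gaussian laws and counting measure, $(g,z,\sigma)$ has density

$$
\exp\Big(H(\sigma)+y_{L-1}\cdot\sigma-\frac1L\sum_{j=0}^{L-1}\Phi_j(g,y_j)\Big). \tag{11}
$$

In the rest of this proof, expectations refer to (11). Let $\mathcal F_j$ be generated by $g,z_1,\dots,z_j$. Differentiating the recursion gives

$$
\bar\sigma_j:=\mathbb E[\sigma\mid\mathcal F_j]=\nabla_y\Phi_j,\qquad \partial_{g_e}\Phi_j=a_e\,\mathbb E[\sigma_e\mid\mathcal F_j].
$$

Let $\mathbb E_j$ denote expectation when $\sigma$ and $\sigma'$ are conditionally independent copies given $\mathcal F_j$. Integration by parts in (11) gives

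$$
\partial_{a_e}\tilde F=\mathbb E[g_e\sigma_e]=a_e\Big(1-\frac1L\sum_j\mathbb E_j[\sigma_e\sigma_e']\Big).
$$

Along a line on which $u+v$ is fixed, it follows that

$$
0\le\frac{d\tilde F}{dv}=\frac1{4L}\sum_j\sum_{x,\mathbf e}\mathbb E_j(q_x-q_{x+\mathbf e})^2\le DM\,\bar V,\qquad
\bar V:=\frac1L\sum_j\operatorname{Var}_jq_x . \tag{12}
$$

The last inequality holds because, by translation invariance, the law of $q_x$ under $\mathbb E_j$ does not depend on $x$.

We claim that $\bar V\le15/\nu$. Since $F(u+v,0)=M\varphi(s)$, the claim together with (10) and (12) bounds the error in the lemma by $\nu^4/2+15s/\nu$. The choice $\nu=\lceil s^{1/5}\rceil+1$ then finishes the proof.

**The response matrix.** To prove the claim, fix $x$ and restrict $\sigma$, $\bar\sigma_j$ and the following matrices to $P^x$. Put

$$
B_j=\nabla_y^2\Phi_j,\qquad \Sigma_j=\operatorname{Cov}(\sigma\mid\mathcal F_j),\qquad \delta_j=\mathbb E|\bar\sigma_{j+1}-\bar\sigma_j|^2/n .
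$$

Since $\bar\sigma_j$ is a martingale, $\sum_j\delta_j\le1$. We have $B_{L-1}=\Sigma_{L-1}$ and

$$
B_{j-1}=\mathbb E[B_j\mid\mathcal F_{j-1}]+\zeta_j\operatorname{Cov}(\bar\sigma_j\mid\mathcal F_{j-1}).
$$

Downward induction gives $B_j\succeq\zeta_{j+1}\Sigma_j$.

Let $j\le L-2$. Given $\mathcal F_j$, the law of $y_{j+1}$ belongs to an exponential family with natural parameter $y_j/\kappa$. The conditional means of $\bar\sigma_{j+1}$ and $y_{j+1}$ are $\bar\sigma_j$ and $y_j+\kappa\zeta_{j+1}\bar\sigma_j$. Differentiating these means in $y_j$ gives

$$
\operatorname{Cov}(\bar\sigma_{j+1},z_{j+1}\mid\mathcal F_j)=\kappa B_j,\qquad
\operatorname{Cov}(z_{j+1}\mid\mathcal F_j)=\kappa(I+\kappa\zeta_{j+1}B_j).
$$

Apply Cauchy–Schwarz along a top eigenvector of $B_j$:

$$
\kappa^2\|B_j\|^2\le\kappa\left(1+\kappa\|B_j\|\right)\mathbb E\left[|\bar\sigma_{j+1}-\bar\sigma_j|^2\mid\mathcal F_j\right].
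$$

Hence $\|B_j\|\le1/\kappa+2\,\mathbb E[|\bar\sigma_{j+1}-\bar\sigma_j|^2\mid\mathcal F_j]$. The numbers $b_j=\mathbb E\|B_j\|/n$ thus satisfy $b_j\le1/L+2\delta_j$ for $j\le L-2$, and $b_{L-1}\le1$. Therefore

$$
\sum_jb_j\le4. \tag{13}
$$

**The variance of the overlap.** Put $Y_j=\sigma\cdot\bar\sigma_j/n$. Conditioning on $\mathcal F_j$ and $\sigma$ gives

$$
\operatorname{Var}_jq_x=n^{-2}\,\mathbb E[\sigma\cdot\Sigma_j\sigma]+\operatorname{Var}Y_j .
$$

The first term is at most $\min(1,b_j/\zeta_{j+1})$. Separating the levels with $\zeta_{j+1}\le1/\nu$ and using (13), we see that its average over $j$ is at most $5/\nu$.

For the second term, divide the levels into $\nu$ intervals $I$ of length $\nu$, and put $Y_I=\nu^{-1}\sum_{j\in I}Y_j$. The law (11) is gauge invariant, and so are $Y_I$ and $\|B_j\|$. Their laws are therefore unchanged if we condition on $\sigma\equiv1$.

Under this conditioning, $(g,z)$ has density proportional to $e^{-U}$, where $U$ is a strictly convex quadratic function plus $L^{-1}\sum_j\Phi_j$. Also $Y_j=w\cdot\nabla_y\Phi_j$ with $w=\mathbf 1_{P^x}/n$. Cauchy–Schwarz for the Hessians of the convex functions $\Phi_j$ gives

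$$
(\xi\cdot\nabla Y_I)^2\le\frac L{\nu^2}\,(\xi\cdot\nabla^2U\,\xi)\sum_{j\in I}w\cdot B_jw .
$$

By (8), $\operatorname{Var}Y_I\le\sum_{j\in I}b_j$.

For $i,j\in I$ we have $\mathbb E(Y_i-Y_j)^2\le\mathbb E|\bar\sigma_i-\bar\sigma_j|^2/n$. So $\mathbb E(Y_j-Y_I)^2\le\sum_{i\in I}\delta_i$, where $\delta_{L-1}=0$. Thus $\operatorname{Var}Y_j\le2\sum_{i\in I}(b_i+\delta_i)$, and the average over $j$ is at most $10/\nu$. This proves the claim. ∎

### D. Proof of Lemma 4

Put $s=2Dm\varepsilon\ge m^{1/4}$, and sum out the interior spins of the connectors. Until the last step, the term (2) with variance $t$ acts on all of $\bigcup_xP^x$. It is then independent of the wiring.

**One connector.** For a connector $e$ from $i$ to $j$, write $\sigma_e=\sigma_i\sigma_j$. Let $\langle\cdot\rangle_0$ be the Gibbs average without this connector. The first four derivatives of $w\mapsto\log\langle e^{w\sigma_e}\rangle_0$ are bounded by absolute constants. Taylor's formula, the symmetry of $W$ and (7) give, for $0\le a\le2$,

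$$
\mathbb E\log\langle e^{aW\sigma_e}\rangle_0=\tfrac12a^2\varepsilon\left(1-\mathbb E\langle\sigma_e\rangle_0^2\right)+O(\varepsilon m^{-1/20}). \tag{14}
$$

In the same way, when the term $W\sigma_e$ is present,

$$
\mathbb E[W\langle\sigma_e\rangle]=\varepsilon\left(1-\mathbb E\langle\sigma_e\rangle_0^2\right)+O(\varepsilon m^{-1/20}),\qquad
\mathbb E\langle O\rangle=\mathbb E\langle O\rangle_0+O(\varepsilon) \tag{15}
$$

for every two-replica function bounded by one. Here and below, $\mathbb E$ averages over the disorder at fixed wiring.

**The free energy.** Multiply the couplings $W$ by $a_0$ on loops and by $a_1$ on cross links. Let $f(a_0,a_1)=M^{-1}\mathbb E\log Z$, which is convex. Put

$$
\chi(a_0,a_1)=\varphi\big(s(a_0^2+a_1^2)/2\big).
$$

Fix $a_0,a_1\in[1/2,2]$. Dropping the term (2) changes $f$ by at most $1/2$.

Suppose first that all endpoints are independent and uniform. For a connector on the link $(x,y)$, the average of $\mathbb E\langle\sigma_e\rangle_0^2$ over its endpoints is $\mathbb E\langle q_xq_y\rangle_0$. By (14) and (1), replacing this connector by a Gaussian term with covariance $a_i^2\varepsilon q_xq_y$ changes the mean of $\log Z$ by $O(\varepsilon m^{-1/20})$. We replace the connectors one at a time and apply Lemma 3. This shows that the mean of $f$ over wirings is $\chi+O(sm^{-1/20})$.

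By (3), the endpoints in a given copy fail to be admissible with probability $O(1/m)$. By (14), changing the endpoints in one copy changes $f$ by $O(s/M)$. Passing to uniform admissible wirings therefore changes the mean of $f$ by $O(s/m)$. The bounded differences inequality now gives

$$
|f(a_0,a_1)-\chi(a_0,a_1)|\le Csm^{-1/20} \tag{16}
$$

with probability at least $1-2e^{-cM/m^2}$.

We require (16) at the five points $(1,1)$, $(1\pm\tau,1)$ and $(1,1\pm\tau)$, where $\tau=m^{-1/40}$. The function $\chi$ is $\mathbb E\log Z$ for the block with two independent mean-field terms. So Lemma 2 gives $\partial_{a_i}^2\chi\le s/2$. Also $\partial_{a_i}\chi(1,1)=s(1-\Lambda(s))/2$.

From now on $a_0=a_1=1$. Let $Q_0$ and $Q_1$ be the averages of $\mathbb E\langle\sigma_e\rangle^2$ over the connectors on loops and on cross links, respectively. By (15), $\partial_{a_i}f(1,1)=\frac s2\big(1-Q_i+O(m^{-1/20})\big)$. Hence (9) yields

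$$
|Q_i-\Lambda(s)|\le Cm^{-1/40},\qquad i=0,1. \tag{17}
$$

**From connectors to block overlaps.** Let $R_0$ and $R_1$ be the averages of $\mathbb E\langle q_xq_y\rangle$ over loops and over cross links. Fix $i$ and put $X=Q_i-R_i$. Then $X$ is the average, over $DmM$ connectors, of

$$
X_e=\mathbb E\langle\sigma_e\rangle^2-\mathbb E\langle q_xq_y\rangle .
$$

We bound $X$ by the moment generating function argument of Chatterjee [17].

Remove the connector $e$ from the system. Let $X_e^0$ be the resulting value of $X_e$. Let $X^{(e)}$ be the resulting value of $X$, with the summand $e$ omitted. Put $\theta=m^{-1/4}$. By (15),

$$
|X_e-X_e^0|+|X-X^{(e)}|\le C\theta .
$$

The variable $X^{(e)}$ depends only on the other connectors. Given these, the endpoints of $e$ are uniform on a subset of $P^x\times P^y$ of relative size $1-O(m^{-2})$, by (3). The average of $X_e^0$ over all of $P^x\times P^y$ is zero. So its conditional mean is $O(\theta)$.

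Let $\psi(\lambda)$ be the mean of $e^{\lambda X}$ over admissible wirings. In $\psi'(\lambda)$, replace each $X_ee^{\lambda X}$ by $X_e^0e^{\lambda X^{(e)}}$. The preceding bounds give

$$
|\psi'(\lambda)|\le C\theta(1+|\lambda|)\,\psi(\lambda)\qquad\text{for }|\lambda|\le1/\theta .
$$

Thus $\psi(\pm m^{1/8})\le C$, and $|X|\le m^{-1/16}$ with probability at least $1-C\exp(-m^{1/16})$. With (17), we obtain $|R_i-\Lambda(s)|\le Cm^{-1/40}$ for $i=0,1$.

Let $\bar q=M^{-1}\sum_xq_x$. The Poincaré inequality on the torus gives

$$
0\le R_0-\mathbb E\langle\bar q^2\rangle\le\frac{\ell^2}M\sum_{x,\mathbf e}\mathbb E\langle(q_x-q_{x+\mathbf e})^2\rangle=2D\ell^2(R_0-R_1). \tag{18}
$$

Since $m^{-1/40}=\ell^{-3}$, we conclude that $|\mathbb E\langle\bar q^2\rangle-\Lambda(s)|\le C/\ell$.

**Restriction to $P^+$.** By (4), the overlap on $P^+$ differs from $\bar q$ by $O(m^{-2})$ for all configurations. This settles the case $t=0$.

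For $t>0$, give the term (2) the variance $a^2t$, with $0\le a\le2$. By Gaussian interpolation, the two choices of ports give values of $\mathbb E\log Z$ that differ by $O(tm^{-2})$. By Lemma 2, both are convex in $a$, with second derivative at most $t$. Now (9) at $a=1$ with $\tau=1/m$ gives $|\Lambda^+(t)-\mathbb E\langle\bar q^2\rangle|\le C/m$. ∎

### E. Proof of Lemma 5

Suppose that $S_k$ has been chosen. We have $s_{k+1}\le m_k^2\le r_{k+2}^D$, so Lemma 4 applies with $t=0$ and with $t=s_{k+1}$.

By (1), the functions $\Lambda_k(s_k)$, $\Lambda_{k+1}(0)$ and $\Lambda_{k+1}(s_{k+1})$ of $\omega$ have Lipschitz constants polynomial in $r_k$, for every wiring. It therefore suffices to control them on a net in $\Omega$ of size polynomial in $r_k$. A union bound gives one wiring such that

$$
|\Lambda_{k+1}(t)-\Lambda_k(s_k)|\le C/r_{k+2}\qquad\text{for }t\in\{0,s_{k+1}\}\text{ and all }\omega\in\Omega .
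$$

Summing over the levels proves the lemma. ∎

### F. Proof of Lemma 6

For a spin $i$, let $\Delta_R(i)$ be the oscillation of $\langle\sigma_i\rangle$ over all boundary conditions outside the ball of radius $R$ around $i$ in the interaction graph. It is nonincreasing in $R$. If $j$ lies outside the ball, then $|\langle\sigma_i\sigma_j\rangle-\langle\sigma_i\rangle\langle\sigma_j\rangle|\le\Delta_R(i)$.

The degrees are bounded, so for fixed $R$ the system $S_k$ satisfies

$$
\mathbb E\left[\langle q^2\rangle-\langle q\rangle^2\right]\le2\,\mathbb E\Delta_R(i)+o(1)\qquad(k\to\infty),
$$

where $i$ is a uniform skeleton spin.

Choose $i$ uniformly in $S_0$ and choose the nesting at random. Then $i$ is uniform among the skeleton spins of every $S_k$. For large $k$, its ball of radius $R+1$ in $S_k$ coincides with the one in the infinite system. By dominated convergence, $\mathbb E\lim_R\Delta_R(i)>0$ in the infinite system. So the Gibbs state is not unique with positive probability.

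Uniqueness is unaffected by changing finitely many couplings or fields. Changing finitely many choices in the nesting gives an isomorphic system. Kolmogorov's zero–one law, applied first to the disorder and then to the nesting, finishes the proof. ∎

## IV. Finite-range models with mean-field order parameters

### A. Results

For a finite graph $G_k$ with variances $K_{ij}$ on its edges, consider the Hamiltonian

$$
\mathcal H_k(\sigma)=-\sum_{\{i,j\}\in G_k}\sqrt{K_{ij}}\,g_{ij}\sigma_i\sigma_j-h\sum_{i\in G_k}g_i\sigma_i \tag{19}
$$

at inverse temperature $\beta$. Let $p_k=|G_k|^{-1}\mathbb E\log Z$, and let $q$ be the overlap on all spins of $G_k$. The mean thermal variance of the overlap is

$$
\mathcal V_k=\mathbb E\left[\langle q^2\rangle_k-\langle q\rangle_k^2\right].
$$

Let $p^{\rm SK}$ and $\mu$ be the limiting pressure and the Parisi measure of the SK model with the same $\beta$ and the same random field.

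**Theorem 7.** *There is an absolute constant $d$ such that the following holds for every $\eta\in(0,1)$. There are an infinite set $V\subset\mathbb Z^d$, a finite range $R$, and symmetric variances $K_{ij}\ge0$ on $V$ with*

$$
K_{ij}=0\ \text{ if }|i-j|_\infty>R,\qquad K_{ij}\le\eta,\qquad\Big|\sum_jK_{ij}-1\Big|\le\eta .
$$

*The graph $\{K_{ij}>0\}$ is an increasing union of finite connected subgraphs $G_k$. For all $k$, all $\beta\in[\eta,1/\eta]$ and all $h\in\{0\}\cup[\eta,1/\eta]$,*

$$
|p_k-p^{\rm SK}|\le\eta,\qquad\Big|\mathbb E\langle q^2\rangle_k-\int q^2\,d\mu\Big|\le\eta, \tag{20}
$$

*and, if $h\ne0$,*

$$
\Big|\mathbb E\langle q\rangle_k-\int q\,d\mu\Big|\le\eta. \tag{21}
$$

*Consequently,*

$$
\inf_k\mathcal V_k\ge\int q^2\,d\mu-\eta\quad(h=0),\qquad
\inf_k\mathcal V_k\ge\tfrac12\operatorname{Var}_\mu q-2\eta\quad(h\ne0). \tag{22}
$$

*For Lebesgue-almost every parameter at which the bound (22) is positive, the infinite system almost surely has more than one Gibbs state. Here the parameter is $\beta$ if $h=0$, and $(\beta,h)$ otherwise.*

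**Remark 8.** In zero field, $\int q^2d\mu>0$ for $\beta>1$. In a Gaussian random field, $\mu$ is not a point mass beyond the AT line [18]. So at any prescribed point of the mean-field spin-glass phase, (22) is positive once $\eta$ is small. The range $R$ depends on $\eta$, but it stays fixed as the volume tends to infinity. For $h>0$, this is RSB in the sense that the overlap of two replicas with the same disorder does not concentrate. We make no claim about its higher moments or about ultrametricity.

### B. Proof of Theorem 7

Take $r_0$ large in terms of $\eta$. Constants $C_\eta$ may depend on $\eta$.

**The model.** Place a cell of $N=r_0^{50}$ skeleton spins at each vertex of $\Gamma$. Put $K_{ij}=1/(2N)$ for distinct spins in one cell. Put $K_{ij}=1/(4DN)$ for spins in adjacent cells of a copy of $\Gamma_0$. A connector of level $k$ is a single bond with $K_{ij}=m_k^{-1/2}$. All other variances vanish. Let $S_k$ be the system (19) on the resulting graph $G_k$.

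Each cell meets at most one connector, so the bounds on $K_{ij}$ and on its row sums hold. By Lemma 1, we can place the cell of a vertex $x\in\mathbb Z^{d_0}$ at $\{x\}\times\{1,\dots,N\}$. This gives $d=d_0+1$ and $R=N$.

Here $\varepsilon_k=\beta^2m_k^{-1/2}$ and $\mathbb EW^4=3\varepsilon_k^2$, so (7) holds. On $\Omega=[\eta,1/\eta]\times[0,1/\eta]$ the size exponent is an absolute constant. We fix the wirings given by Lemma 5.

**The initial scale.** Take as a block $N$ noninteracting spins in the random field, and let $s=\beta^2N/2$. Then $\varphi(s)/N$ and $\Lambda(s)$ are the pressure $p_N^{\rm SK}$ and the second overlap moment of the SK model with $N$ spins. Up to a centered term that does not depend on the spins, $S_0$ is the system of Lemma 3 with $\ell=r_1$ and $u=v=s/(2D)$.

Add to $S_0$ the term (2) with $t\in\{0,s_0\}$. Multiply the loop and cross terms by $a_0$ and $a_1$, and define $f$, $\chi$ and $R_i$ as in Sec. III D. Since $t\le M$, Lemma 3 gives $|f-\chi|\le Cs^{4/5}$ on $[1/2,2]^2$. By (1), $\partial_{a_i}f(1,1)=s(1-R_i)/2$. Using (9) with $\tau=s^{-1/10}$, and then (18), we get

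$$
|\Lambda_0(t)-\Lambda(s)|\le Cr_1^2s^{-1/10}\le C_\eta/r_0 .
$$

**All scales.** Together with Lemma 5 and (5), this gives

$$
|\mathbb E\langle q^2\rangle_k-\Lambda(s)|\le C_\eta/r_0\qquad\text{for all }k. \tag{23}
$$

The total variance per spin of all connectors is at most $\sum_js_j/(N|\Gamma_j|)\le1/N$. By (1) and Lemma 3,

$$
|p_k-p_N^{\rm SK}|\le C_\eta N^{-1/5} \tag{24}
$$

for every value of the field amplitude $b=\beta h$.

Regard both pressures as functions of $b$. Each has derivative $b(1-\mathbb E\langle q\rangle)$, and by Lemma 2 each has second derivative in $[0,1]$. By (9), their first overlap moments differ by at most $C_\eta N^{-1/10}$ when $h\ge\eta$.

**The mean-field limit.** We use the Parisi formula and its differentiability [1, Chap. 3], with the random field as the one-spin term. They state that $p_N^{\rm SK}\to p^{\rm SK}$ and that, in the variables $(\beta,b)$,

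$$
\partial_\beta p^{\rm SK}=\frac\beta2\Big(1-\int q^2d\mu\Big),\qquad \partial_bp^{\rm SK}=b\Big(1-\int q\,d\mu\Big).
$$

The Hessians of $p_N^{\rm SK}$ are uniformly bounded by Lemma 2, so the gradients converge uniformly on compact sets. For large $r_0$, the estimates above therefore imply (20) and (21).

If $h=0$, then $\langle q\rangle_k=0$, which gives the first bound in (22). The second follows from (6), (20) and (21). Finally, Lemma 6 and Fubini's theorem give a nesting for which the last assertion holds. ∎

## V. The nearest-neighbor Edwards–Anderson model

### A. Results

We now set $h=0$ and $K_{ij}=1$ on every edge in (19). This is the EA model with i.i.d. standard Gaussian couplings.

**Theorem 9.** *There are absolute constants $d$, $\beta_*<\infty$ and $c_*>0$ with the following properties.*

*(i) For every $\beta_0\ge\beta_*$ there is an infinite subgraph of the nearest-neighbor lattice $\mathbb Z^d$ that is an increasing union of finite connected subgraphs $G_k$ with*

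$$
\frac1{|G_k|^2}\sum_{i,j\in G_k}\mathbb E\langle\sigma_i\sigma_j\rangle_k^2\ge c_*\qquad\text{for all }k\text{ and all }\beta\in[\beta_0,2\beta_0]. \tag{25}
$$

*(ii) There is a connected subgraph of the nearest-neighbor lattice $\mathbb Z^d$ on which, for Lebesgue-almost every $\beta\ge\beta_*$, the EA model almost surely has more than one Gibbs state.*

**Remark 10.** On a graph of bounded degree the Gibbs state is almost surely unique at small $\beta$ [19]. The model in (ii) therefore has a phase transition at positive temperature.

### B. Proof of Theorem 9

Let $\beta_0$ be large, $r_0=\lfloor\beta_0^{1/3}\rfloor$ and $\Omega=[\beta_0,2\beta_0]$. Put one skeleton spin at each vertex of $\Gamma$. Replace each edge of each copy of $\Gamma_0$ by a path of $J$ bonds. Replace each connector of level $k$ by a path of $w_k$ bonds, where $w_k$ is a multiple of $J$ chosen below. By Lemma 1, the resulting graph is a subgraph of $\mathbb Z^{d_1}$.

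**Long paths are weak connectors.** For $p=2,4$, put $\alpha_p=\mathbb E\tanh^p(\beta g)$. As $\beta\to\infty$,

$$
-\log\alpha_p=\frac{c_p+o(1)}\beta,\qquad c_p=\frac1{\sqrt{2\pi}}\int_{\mathbb R}(1-\tanh^px)\,dx .
$$

The two integrals equal $2$ and $8/3$, so $c_4/c_2=4/3$.

A path of $w\ge\lceil\beta\rceil$ bonds has $\tanh W=\prod_{i\le w}\tanh(\beta g_i)$. By the convexity of $\operatorname{artanh}$ on $[0,1)$,

$$
\prod_{i\le w}|\tanh\beta g_i|\le|W|\le\Big(\beta\min_{i\le\lceil\beta\rceil}|g_i|\Big)\prod_{\lceil\beta\rceil<i\le w}|\tanh\beta g_i| .
$$

The factor in parentheses exceeds $x$ with probability at most $e^{-cx}$. Also $\alpha_p^{\lceil\beta\rceil}\ge c$. Hence

$$
\alpha_p^w\le\mathbb EW^p\le C\alpha_p^w,\qquad p=2,4 .
$$

Let $w_k$ be a multiple of $J$ nearest to $\frac{2\beta_0}{3c_2}\log m_k$. Put $\gamma=2\beta_0/(3\beta)$, which lies in $[1/3,2/3]$. Then

$$
\varepsilon_k=m_k^{-\gamma+o(1)},\qquad \mathbb EW^4/\varepsilon_k=m_k^{-\gamma/3+o(1)},
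$$

where $o(1)\to0$ as $\beta_0\to\infty$, uniformly in $k$ and in $\beta\in\Omega$. So (7) holds.

We have $w_k\le Cr_0^3\log m_k$, $|W|\le\beta|g_1|$ and $|\partial_\beta W|\le\sum_i|g_i|$. The size exponent is therefore an absolute constant. We fix the wirings given by Lemma 5.

**The initial scale.** In any Gaussian system, a bond $e$ of amplitude $\beta$ satisfies

$$
\beta\left(1-\mathbb E\langle\sigma_e\rangle^2\right)=\mathbb E[g_e\langle\sigma_e\rangle]\le1 .
$$

The quantity $1-\langle\sigma_i\sigma_j\rangle^2$ is twice the probability that $\sigma_i\sigma_i'\ne\sigma_j\sigma_j'$. It is therefore subadditive along paths. Any two skeleton spins of $S_0$ are joined by at most $JDr_1$ bonds. Thus, for all $t\ge0$,

$$
\Lambda_0(t)\ge1-JDr_1/\beta\ge1-C/r_0 .
$$

By Lemma 5, $\Lambda_k(0)\ge1-C/r_0$ for all $k$.

**Conclusion.** The number of bonds of $G_k$ per skeleton spin is at most

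$$
JD+\sum_j\frac{2Dm_jw_j}{|\Gamma_j|}\le JD+1 .
$$

By (5), the ports form a fraction of $G_k$ bounded below by an absolute constant. All terms in (25) are non-negative, so keeping only pairs of ports proves (i).

By (5), Lemma 6 and Fubini's theorem, the nesting can be chosen so that the Gibbs state is almost surely not unique for almost every $\beta\in\Omega$. Let $G^{(n)}$ be such a graph for $\beta_0=2^n\beta_*$, translated so that it contains the origin. Place $G^{(n)}$ in $\mathbb Z^{d_1}\times\{n\}$ for $n\ge0$, and join the origins along the last coordinate axis. The resulting graph is connected.

Deleting at most two bonds separates $G^{(n)}$ from the rest, and deleting finitely many bonds does not affect uniqueness. This proves (ii), with $d=d_1+1$. ∎

## VI. Conclusions

We have constructed Ising spin glasses of finite range in finite dimension, with independent centered Gaussian pair couplings, that have spin-glass order at positive temperature. With suitable variances, they reproduce the SK free energy and the first two moments of the Parisi measure to any prescribed accuracy. Their overlap then fluctuates in a random field, at any prescribed point beyond the AT line. Finite range and finite dimension alone therefore cannot exclude RSB in this sense. An argument against it must also use the homogeneity of the lattice or a bound on $d$.

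The main step is a quantitative form of free energy equivalence, Lemma 3. Because it holds for an arbitrary Gaussian block with a polynomial error, it can be applied at every scale.

Several questions remain open. The dimension obtained here is very large, and we have not tried to reduce it. The construction relies on choosing the connectors at random, so it does not apply to the full lattice or to a translation-invariant Kac potential of finite range. For ferromagnets, the Griffiths inequality transfers order from a subgraph to the whole lattice. No such inequality is known for symmetric couplings. If non-uniqueness of the Gibbs state could be shown to survive the addition of bonds, even at the price of lowering the temperature, Theorem 9 would give a phase transition for the EA model on $\mathbb Z^d$ for large $d$.
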